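# A short proof that Monte Carlo fictitious play finds optimal pure Nash equilibria in identical interest games

Claude

*Autonomous unpublished manuscript*

Monte Carlo fictitious play (MCFP) searches for a pure Nash equilibrium (NE) by best replying to a single sample from history. Kiatsupaibul, Pedrielli, Ryan, Smith, and Zabinsky run it on an auxiliary tree. Their main theorem concerns the mixed version, MCFP-M, in any finite identical interest game and with any positive mixing parameter. With probability one, the algorithm stops at a pure NE and, if not stopped, reaches a pure NE of maximum utility. We give a short proof of this theorem. The strong law of large numbers for coin tossing is applied to the random numbers that drive the algorithm, and the rest of the argument is deterministic. The proof also avoids an independence claim in the original argument that does not hold in general.

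*Key words:* fictitious play, identical interest games, optimal equilibria, coupling

---

## 1. Introduction

A discrete optimization problem becomes a game when its variables are handed to players who all receive the objective as their payoff. Pure Nash equilibria of this game are coordinatewise optima, so learning rules can serve as optimization methods (Lambert et al. 2005). The classical rule is fictitious play (Brown 1951). In identical interest games its beliefs approach the set of equilibria (Monderer and Shapley 1996), but the equilibria approached may be mixed or far from optimal.

Global guarantees become possible when each state of a dynamic program is given its own player. Epelman et al. (2011) take this route for stochastic programs. For deterministic programs, Dolinskaya et al. (2016) use random tie-breaking as the source of exploration. Kiatsupaibul et al. (2024), hereafter KPRSZ, bring that method to general identical interest games through an auxiliary tree. Their Theorem 2 states that MCFP-M, with any mixing parameter $0<\alpha\le1$, almost surely stops at a pure NE and almost surely finds an optimal one if left running. (Our numbering and comments refer to the manuscript version of KPRSZ.)

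The only earlier proof of this theorem that we know is theirs. It has three parts. An induction bounds the joint probability of drawing each final segment of an optimal path, at every iteration and independently of the past. The failure probabilities of different iterations are then multiplied to give a geometric tail bound. A limiting argument concludes. The difficulty is that iterations are not independent, because each one samples from the history written by its predecessors. Example 1 shows that both the bound given the past and the tail bound can fail.

Our proof estimates no probability of any event in the algorithm's history. We call an iteration *lucky* if all of its random numbers are small. Luck does not depend on the state of the algorithm, so lucky iterations are independent coin tosses and have positive density. It remains only to read off what the algorithm does in a lucky iteration. No conditioning is needed, and no constants are carried from stage to stage.

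Two ingredients come from KPRSZ, who relate their argument to Section 4.2 of Dolinskaya et al. (2016). One is to work backward along an optimal path. The other is to distinguish players who are in play from those who are not. Comparing a dependent process with coin tosses through shared uniform variables is a standard coupling device (see Lindvall 1992). The contribution here is to use that device in place of all the probabilistic estimates.

Section 2 sets up the game and its tree, and Section 3 states the algorithm. Section 4 contains the proof, and Section 5 concludes.

## 2. Identical interest games and the auxiliary tree

There are $n$ players. Player $i$ has a finite action set $\mathcal X_i$ of size $m_i\ge 1$, and $m=\max_i m_i$. All players share a utility function $u$ on $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_n$. A profile is a *pure NE* if no change of a single coordinate increases $u$. Every maximizer of $u$ is a pure NE, called an *optimal* pure NE. There may be several, and arbitrary ties in $u$ are allowed.

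A *tree player* in Stage $i$ is a sequence $v=(x_1,\dots,x_{i-1})$ of actions of the first $i-1$ players. Its action set is $\mathcal X_i$, and action $a$ leads from $v$ to $(x_1,\dots,x_{i-1},a)$. The root is the empty sequence, and $\mathcal V$ denotes the set of tree players in Stages $1,\dots,n$. We identify each profile in $\mathcal X$ with the path that it traces from the root.

## 3. MCFP on the auxiliary tree

We describe histories in terms of credits. Iteration $t$ gives each tree player $v$ a *credit* $c_v^t$, which is a probability vector on its actions. In iteration $k$, player $v$ samples from the average of its past credits,

$$
q_v^k=\frac1{k-1}\sum_{t=1}^{k-1}c_v^t\qquad(k\ge2), \tag{1}
$$

with $q_v^1$ uniform. Iteration $k$ runs as follows, using fresh randomness for every random choice.

**Mixed Monte Carlo fictitious play (MCFP-M)**

**Step 1** *Draw.* Every tree player $v$ draws an action from $q_v^k$. Following these actions from the root gives the drawn path $\mathbf p_D=(y_1,\dots,y_n)$. The $n$ tree players on it are *in play*.

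**Step 2** *Mix.* With probability $\alpha$ the iteration has type I and executes Step 3. Otherwise it has type S and executes Step 4.

**Step 3** *Type I.*

- (a) The Stage $i$ player in play values each action $a\in\mathcal X_i$ by the utility of the profile that starts with $(y_1,\dots,y_{i-1},a)$ and then follows the drawn actions. It chooses $\hat y_i$ uniformly among the actions of highest value.
- (b) If $\hat y_i=y_i$ for all $i$, the best-reply path is $\mathbf p_R=\mathbf p_D$. Otherwise, let $h$ be the first stage with $\hat y_h\ne y_h$. Then $\mathbf p_R$ starts with $(\hat y_1,\dots,\hat y_h)$ and is completed with uniformly random actions.
- (c) The Stage $i$ player in play is credited with the point mass at $\hat y_i$. Every player not in play is credited with the uniform vector.

**Step 4** *Type S.* For each $i$, choose $\hat y_i$ uniformly among player $i$'s best replies to $\mathbf p_D$ in the original game. Set $\mathbf p_R=(\hat y_1,\dots,\hat y_n)$, and credit every Stage $i$ player with the point mass at $\hat y_i$.

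**Step 5** *Stop.* If $\mathbf p_R$ is a pure NE, return it. Otherwise begin iteration $k+1$.

This is the algorithm of KPRSZ in different notation. Among the first $k-1$ iterations, let $B_v(a)$ count those of type I in which the Stage $i$ player $v$ was in play and replied $a$. Let $S_i(a)$ count those of type S with $\hat y_i=a$. Every remaining iteration gave $v$ a uniform credit, so (1) reads

$$
q_v^k(a)=\frac{B_v(a)+S_i(a)}{k-1}+\left(1-\frac{\|B_v\|_1+\|S_i\|_1}{k-1}\right)\frac1{m_i},
$$

which is their formula (4). KPRSZ draw an action only when it is needed. The drawn path and the alternative continuations in Step 3(a) pass through disjoint sets of tree players, so drawing all actions in advance gives the same law.

Step 3(c) updates the players in play, as the definition of $B_v$ and the proof in KPRSZ do. Their pseudocode names the players on $\mathbf p_R$ instead. Remark 1 covers that reading too.

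## 4. Analysis of MCFP

**Definition 1.** The algorithm *terminates with a pure NE in finite time* if it stops in Step 5 of some iteration. It *finds an optimal pure NE in finite time* if, when run without stopping, it has an iteration in which $\mathbf p_R$ maximizes $u$. ◁

The one outside result we use is Borel's strong law of large numbers (see Durrett 2019, Chapter 2). In independent trials with success probability $p$, the fraction of successes among the first $k$ trials tends to $p$ with probability one. We then say that the successes have *density* $p$.

**Theorem 1 (KPRSZ, Theorem 2).** *Apply MCFP-M with $0<\alpha\le1$ to a finite identical interest game. With probability one, (i) it terminates with a pure NE in finite time, and (ii) it finds an optimal pure NE in finite time.*

*Proof of Theorem 1.* Run the algorithm without stopping. Fix a maximizer $\mathbf x^*$ of $u$, and let $v_i=(x_1^*,\dots,x_{i-1}^*)$, $i=1,\dots,n$, be the tree players on its path.

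An iteration makes at most $N=|\mathcal V|+1+2n$ random choices: the draws, the type, and a tie-break and a completing action for each stage. Supply each iteration in advance with $N$ independent uniform numbers in $[0,1)$, one per choice. To make a choice, cut $[0,1)$ into consecutive intervals whose lengths are the current probabilities of the outcomes, and see where the number falls. Put type I first when choosing the type, and put $x_i^*$ first in every choice of a Stage $i$ action.

Call an iteration *$\varepsilon$-lucky* if all $N$ of its numbers are below $\varepsilon$. In such an iteration, *the first outcome of a choice is selected whenever its probability is at least $\varepsilon$.* By the strong law, with probability one the $\varepsilon$-lucky iterations have density $\varepsilon^N$ for every rational $\varepsilon\in(0,1)$. Fix a realization with this property.

We claim that $\ell_i=\liminf_k q_{v_i}^k(x_i^*)$ is positive for every $i$. If not, let $i$ be the last index with $\ell_i=0$, and take a rational $\varepsilon$ with

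$$
0<\varepsilon<\min\{\alpha,\,1/m,\,\ell_{i+1},\dots,\ell_n\}.
$$

Every sufficiently late $\varepsilon$-lucky iteration $t$ has type I, and in it $v_{i+1},\dots,v_n$ draw $x_{i+1}^*,\dots,x_n^*$. If $v_i$ is in play, its action $x_i^*$ therefore has the maximum value $u(\mathbf x^*)$ and wins the tie-break. If $v_i$ is not in play, its credit is uniform. In both cases,

$$
c_{v_i}^t(x_i^*)\ge 1/m. \tag{2}
$$

Credits are nonnegative, so (1) gives $\ell_i\ge\varepsilon^N/m>0$. This contradiction proves the claim.

Now take a positive rational $\varepsilon<\min\{\alpha,1/m,\ell_1,\dots,\ell_n\}$. Every sufficiently late $\varepsilon$-lucky iteration has type I and draws $\mathbf p_D=\mathbf x^*$. Each $v_i$ replies $x_i^*$ as above, so $\mathbf p_R=\mathbf x^*$. This proves (ii). Since $\mathbf x^*$ is a pure NE, Step 5 would have stopped the algorithm at that iteration or earlier, which proves (i). ■

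The last paragraph gives slightly more for the algorithm of Section 3. With probability one, each optimal profile is both the drawn path and the best-reply path throughout a set of iterations of positive density.

**Remark 1.** Theorem 1 also holds if Step 3(c) gives the point mass at $\hat y_i$ to the Stage $i$ player on $\mathbf p_R$, and uniform credits to all players off $\mathbf p_R$. Fix a realization as in the proof, and suppose that $\mathbf p_R$ never equals $\mathbf x^*$. Only (2) needs checking. It holds as before if $v_i$ is off $\mathbf p_R$, or on both $\mathbf p_R$ and $\mathbf p_D$. In the remaining case, $\mathbf p_R$ left $\mathbf p_D$ before Stage $i$ while still following $\mathbf x^*$. The lucky completion in Step 3(b) would then give $\mathbf p_R=\mathbf x^*$, so this case does not occur. Hence (2) holds, and the rest of the proof yields $\mathbf p_R=\mathbf x^*$, a contradiction. ◁

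**Remark 2.** The case $\alpha=1$ is the algorithm MCFP-I, so Theorem 1 of KPRSZ is included. The proof also applies directly to their MCFP-C, in which a player not in play is credited with the point mass at a uniformly random action. Supply one more number per tree player for that choice. In a lucky iteration the action chosen for $v_i$ is $x_i^*$, and (2) again holds. ◁

The proof in KPRSZ asserts two estimates that are not part of their theorem. With $\delta=(\alpha/m)^n$, the first is that an optimal path is drawn with probability at least $\delta$ regardless of the past. The second, their inequality (5), is that an optimum is found within $k$ iterations with probability at least $1-(1-\delta)^k$. The following example, which is not needed for Theorem 1, explains why we recover neither.

**Example 1.** Let $\alpha=1$, $n=4$, and $\mathcal X_i=\{0,1\}$, so that $\delta=1/16$. Give $\mathbf x^*=(1,1,1,1)$ utility $0$. Give any other profile utility $-j$, where $j$ is the position of its first zero. Let $A_k$ be the event that $v_2,v_3,v_4$ all draw $1$ in iteration $k$. The root replies $1$ exactly when $A_k$ occurs. Thus with probability $7/8$ it replies $0$ in iteration 1, and then $\mathbf x^*$ cannot be drawn in iteration 2. This refutes the first estimate.

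Let $G_k$ be the event that $\mathbf p_R=\mathbf x^*$ in iteration $k$. It requires $A_k$. If the root drew $0$, it also requires a completion of probability $1/8$. Let $D$ be the event that $\mathbf p_D=\mathbf x^*$ in iteration 1. Then $P(D)=P(A_1\setminus D)=1/16$ and $P(G_1\setminus D)=1/128$.

Given any outcome of iteration 1 outside $D$, the event $A_2$ has probability at most $1/4$. Indeed, if $v_3$ was in play, then $v_2$ replied $0$ and $A_2$ is impossible. Otherwise $v_3$ and $v_4$ still draw uniformly. Moreover, outside $D$ the root draws $1$ in iteration 2 only on $A_1\setminus D$. Splitting $G_2\setminus D$ according to the root's draw gives

$$
P(G_1\cup G_2)\le\frac1{16}+\frac1{128}+\frac1{16}\cdot\frac14+\frac14\cdot\frac18=\frac{30}{256}<\frac{31}{256}=1-(1-\delta)^2 .
$$

This refutes the second estimate. ◁

## 5. Conclusion

The guarantee for MCFP-M with $\alpha>0$ follows from the strong law for coin tossing and the observation (2): once the later players on an optimal path draw correctly, a lucky iteration credits the correct action whether or not its owner is in play. Type S iterations enter only through the nonnegativity of their credits, so Step 4 could be replaced by any other rule that credits probability vectors.

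The proof gives no bound on the expected time to reach an optimum. It also leaves untouched the question, raised by KPRSZ, of whether the algorithm always terminates almost surely when $\alpha=0$.
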